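\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,mathtools,mathrsfs,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathscr A}
\newcommand{\Hm}{\mathcal H^{N-1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Dev}{Dev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[A short proof of regularity for free interfaces]{A short proof of partial regularity for free interface problems in a general class of gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Arroyo-Rabasa's partial regularity theorem for two-phase designs that minimize compliance plus perimeter. The interface is a $C^{1,1/2}$-hypersurface outside a closed $\mathcal H^{N-1}$-null set, and the strain is H\"older continuous up to its regular part from both sides. Flatness of the interface makes the bulk energy decay, and small bulk energy preserves flatness. One induction on these two facts reduces the problem to the classical theory of almost minimizers of perimeter. The argument needs no relaxation, no density bounds for the optimal design, no monotonicity formula and no coupled excess improvement. It also removes the two additional hypotheses of the original theorem, and the restriction of the strain estimate to first-order operators.
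\end{abstract}

\maketitle

\section{Introduction}

An optimal arrangement of two materials need not exist, since mixing them ever more finely may keep lowering the cost \cite{KS}. Charging for the area of the interface restores existence and raises the question of how smooth the interface is. A model example is a clamped plate made of two elastic materials, whose displacement solves $\nabla\cdot\nabla\cdot(\sigma_A\nabla^2w)=f$. The region $A$ filled by the first material is chosen to minimize the work of the load plus the length of $\partial A$. Arroyo-Rabasa \cite{AR} proved a partial regularity theorem in a framework that includes plates, linear elasticity and conductivity. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Statement of the problem}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain and let $f\in L^\infty(\Omega;\R^d)$. Let $\A=\sum_{|\alpha|=k}A_\alpha\partial^\alpha$ be a constant coefficient operator of order $k\ge1$ from $\R^d$-valued to $\R^{dN^k}$-valued maps. We assume only that its symbol $\mathbb A(\xi)=\sum_{|\alpha|=k}\xi^\alpha A_\alpha$ is injective: for some $\lambda>0$,
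\begin{equation}\label{ell}
|\mathbb A(\xi)z|\ge\lambda|\xi|^k|z|\qquad\text{for all }\xi\in\R^N,\ z\in\R^d.
\end{equation}
Every operator of gradient form in the sense of \cite{AR} has this property; see Section~\ref{sec:op}.

The materials are symmetric tensors $\sigma_1,\sigma_2$ on $\R^{dN^k}$ with $M^{-1}\le\sigma_i\le M$ as quadratic forms. They need not be ordered. For a Borel set $E$, let $\sigma_E$ equal $\sigma_1$ on $E$ and $\sigma_2$ elsewhere, and put
\[
P_Eu\coloneqq\A^*(\sigma_E\A u).
\]
Given a set $A_0$ of locally finite perimeter, consider the problem
\begin{equation}\label{P}
\inf_{E\setminus\Omega=A_0\setminus\Omega}\ \sup_{u\in W^{k,2}_0(\Omega;\R^d)}\ \int_\Omega\big(2f\cdot u-\sigma_E\A u\cdot\A u\big)+\Per(E;\overline\Omega).\tag{P}
\end{equation}
The supremum is attained exactly at the solution $w_E\in W^{k,2}_0(\Omega;\R^d)$ of $P_Ew_E=f$. A solution, or saddle point, of \eqref{P} is thus a pair $(w,A)$ in which $w=w_A$ and $A$ minimizes
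\[
E\mapsto\int_\Omega f\cdot w_E+\Per(E;\overline\Omega).
\]
As in \cite{AR}, sets of locally finite perimeter are modified on a null set so that $\partial E$ is the closure of the reduced boundary $\partial^*E$.

\subsection{Main results and background}
We measure flatness in $L^1$, by
\[
\beta_E(x,r)\coloneqq\inf_H\frac{|(E\Delta H)\cap B_r(x)|}{r^N}.
\]
Here $H$ ranges over \emph{all} half-spaces, including those that contain the ball or miss it. We call $x$ a \emph{flat point} of $E$ if $\beta_E(x,r)\to0$ as $r\to0$. Points of $\partial^*E$ and points of density $0$ or $1$ are flat, so they can all be treated at once.

The \emph{first step}, which is the heart of the proof, is an energy estimate in a whole neighborhood of a flat point.

\begin{theorem}[energy bound]\label{thm:energy}
Let $(w,A)$ solve \eqref{P} and let $x\in\Omega$ be a flat point of $A$. There are an open neighborhood $U\Subset\Omega$ of $x$ and constants $C,r_0>0$ such that
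\begin{equation}\label{morrey}
\int_{B_r(y)}|\nabla^kw|^2\le Cr^{N-1/8}\qquad\text{for all }y\in U,\ 0<r\le r_0.
\end{equation}
\end{theorem}

Since $N-1/8>N-1$, this makes $A$ an almost minimizer of perimeter in $U$, and Tamanini's theorem applies. The \emph{second step} is a Campanato estimate for a linear equation with a $C^{1,\gamma}$ interface. Together they give the main result.

\begin{theorem}[partial regularity]\label{thm:main}
Let $(w,A)$ solve \eqref{P} and set $\Sigma\coloneqq(\partial A\setminus\partial^*A)\cap\Omega$. Then $\Sigma$ is closed in $\Omega$,
\[
\Hm(\Sigma)=0,\qquad\text{and}\qquad\partial^*A\cap\Omega\ \text{ is a $C^{1,1/2}$-hypersurface}.
\]
Moreover, each point of $\Omega\setminus\Sigma$ has a neighborhood $U$ such that $\nabla^kw$, and hence $\A w$, is of class $C^{0,1/8}$ on $U\cap A$ and on $U\setminus A$. In particular, $\A w$ has a trace on each side of $\partial^*A\cap\Omega$.
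\end{theorem}

\begin{remark}[comparison with the original statement]
Theorem~\ref{thm:main} gives \cite[Theorem 1.5]{AR} with $\eta=1$, where $\eta/2$ and $\eta/8$ are the two H\"older exponents of that theorem. Since $\A w$ generally jumps across the interface, its continuity is understood one phase at a time, as in the proof given there. The original theorem has two more hypotheses: a Morrey estimate (Reg) for minimizers of a relaxed double-well energy, and regularity for the half-space problem. It also asserts the continuity of $\A w$ only for $k=1$. We never use (Reg), and we prove the half-space estimate that we need.
\end{remark}

The regularity theory began with Ambrosio and Buttazzo \cite{AB}, Lin \cite{Lin}, and Kohn and Lin \cite{KL}, who studied scalar problems with ordered materials. Fusco and Julin \cite{FJ} reproved Lin's theorem without currents or a monotonicity formula. They, and De Philippis and Figalli \cite{DF}, also improved the bound on the dimension of the singular set. The proof in \cite{FJ} establishes density bounds and then carries out De Giorgi's excess decay scheme for the coupled functional. Later work on related energies also uses this scheme \cite{DHV,ELP}. In \cite{AR}, an upper density bound is derived from (Reg) by $\Gamma$-convergence and Young measures, a lower bound is derived from a discrete monotonicity formula, and Lin's excess improvement is then invoked. Theorem~\ref{thm:energy} replaces these three stages. We neither use nor recover the density bounds near singular points.

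Our ingredients have the following sources. The duality comparison in Lemma~\ref{lem:comp} is the one used in \cite[Section 5]{AR}. Lemma~\ref{lem:decay} is a version for systems of \cite[Proposition 2.4]{FJ}, proved by compactness like the decay lemmas of \cite{AR}. That a small deviation from minimality preserves flatness was observed by Goldman, Novaga and Ruffini \cite{GNR}, following Ambrosio and Paolini \cite{AP}. We obtain the one-scale version in Lemma~\ref{lem:flat} by a penalization in the spirit of Ekeland's principle and of the selection principle of \cite{CL}. The linear estimates use the method developed for laminates and composites in \cite{CKV,LN}, and for higher-order systems in \cite{DK,DLX}. The simplification comes from the induction in Section~\ref{sec:ind}, where flatness only has to stay small and never has to decay at a rate.

Section~\ref{sec:pre} proves two linear lemmas and states the classical results that we quote. Theorem~\ref{thm:energy} is proved in Section~\ref{sec:energy}, and Theorem~\ref{thm:main} in Section~\ref{sec:main}.

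\section{Notation and preliminaries}\label{sec:pre}

We write $B_r=B_r(0)$, and $B_r'$ for the corresponding ball in $\R^{N-1}$. Mean values are denoted by $\fint$. For any pair of tensors $a_1,a_2$, the symbol $a_E$ is defined in the same way as $\sigma_E$.

\subsection{Operators of gradient form}\label{sec:op}
The definition of an operator of gradient form \cite[Definition 2.1]{AR} includes the inequality
\[
\|\varphi\|_{W^{k,2}(\Omega)}\le C\big(\|\varphi\|_{L^2(\Omega)}+\|\A\varphi\|_{L^2(\Omega)}\big),\qquad\varphi\in C^\infty(\overline\Omega;\R^d).
\]
This implies \eqref{ell}. Indeed, if $\mathbb A(\xi)z=0$ with $\xi,z\ne0$, then $\varphi(x)=z\cos(t\xi\cdot x)$ violates the inequality for large $t$. In turn, \eqref{ell} and Plancherel's theorem give, on any bounded open set,
\begin{equation}\label{korn}
\lambda\|\nabla^k\varphi\|_{L^2}\le\|\A\varphi\|_{L^2}\qquad\text{for }\varphi\in W^{k,2}_0.
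\end{equation}
Thus the space $W^{\A}_0$ of \cite{AR} is $W^{k,2}_0$, and the Dirichlet problem for $P_E$ is uniquely solvable by the Lax--Milgram lemma.

Let $X$ be the space of symmetric $\R^d$-valued $k$-tensors on $\R^N$. Write $\A u=L\nabla^ku$ with $L$ linear on $X$, and set $a_i\coloneqq L^T\sigma_iL$. Given a unit vector $\nu$, let $\Pi$ be the orthogonal projection of $X$ onto $\{z\otimes\nu^{\otimes k}:z\in\R^d\}$, and define
\begin{equation}\label{R}
R_i\coloneqq(I-\Pi)+\Pi a_i,\qquad i=1,2.
\end{equation}
The map $R_i$ is block triangular, and $a_i\ge\lambda^2/M$ on the range of $\Pi$ by \eqref{ell}. Hence $R_i$ is invertible, and $R_i$ and $R_i^{-1}$ are bounded independently of $\nu$.

\subsection{Elliptic regularity}
In the next two lemmas, constants depend only on $N,d,k,M,\lambda,|L|$ and the radii involved. In particular they are unaffected by rotations of the coordinates.

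\begin{lemma}[Caccioppoli inequality]\label{lem:cacc}
For every Borel set $E$, all $0<s<t$ and all $u\in W^{k,2}(B_t;\R^d)$,
\[
\|u\|_{W^{k,2}(B_s)}\le C\big(\|u\|_{W^{k-1,2}(B_t)}+\|P_Eu\|_{W^{-k,2}(B_t)}\big).
\]
\end{lemma}

\begin{proof}
Take $\zeta\in C_c^\infty(B_t;[0,1])$ equal to $1$ on $B_s$. Put $\varphi=\zeta^ku$ and $\ell=\sum_{j<k}|\nabla^ju|$. By the Leibniz rule, $\zeta^k\A u=\A\varphi+O(\ell)$ and $\A(\zeta^{2k}u)=\zeta^k(\A\varphi+O(\ell))$. Therefore
\[
\sigma_E\A u\cdot\A(\zeta^{2k}u)\ge\tfrac1{2M}|\A\varphi|^2-C\ell^2.
\]
Integrating, and using \eqref{korn} and Poincar\'e's inequality, we get
\[
\|\varphi\|_{W^{k,2}}^2\le C\|\ell\|_{L^2}^2+C|\langle P_Eu,\zeta^k\varphi\rangle|
\le C\|\ell\|_{L^2}^2+C\|P_Eu\|_{W^{-k,2}}\|\varphi\|_{W^{k,2}}.
\]
Young's inequality concludes the proof.
\end{proof}

\begin{lemma}[half-space problem]\label{lem:half}
Let $H=\{x\cdot\nu>t\}$ be any half-space, with $|\nu|=1$, and let $v\in W^{k,2}(B_1;\R^d)$ solve $P_Hv=0$. Then $V\coloneqq R_H\nabla^kv$ satisfies
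\begin{equation}\label{holder}
\|V-c\|_{C^{0,1/2}(B_{1/2})}\le C\|V-c\|_{L^2(B_1)}\qquad\text{for every }c\in X.
\end{equation}
In particular, with $c_0$ independent of $H$ and $v$,
\begin{equation}\label{lip}
\|\nabla^kv\|^2_{L^\infty(B_{1/2})}\le c_0\fint_{B_1}|\nabla^kv|^2.
\end{equation}
\end{lemma}

\begin{proof}
Rotate so that $\nu=e_N$, and let $T=a_H\nabla^kv$. The equation reads
\begin{equation}\label{div}
\sum_{i_1,\dots,i_k}\partial_{i_1}\cdots\partial_{i_k}T_{i_1\dots i_k}=0,
\end{equation}
and $V$ is $\nabla^kv$ with the entry $\partial_N^kv$ replaced by $g\coloneqq T_{N\dots N}$.

\smallskip\noindent\textbf{Reduction to $c=0$.}
The tensors $R_1^{-1}c$ and $R_2^{-1}c$ differ only in the entry $(N,\dots,N)$. So $R_H^{-1}c=\nabla^kp$, where $p$ is a polynomial plus $z(x_N-t)_+^k$ for some $z\in\R^d$. The field $a_H\nabla^kp$ depends only on $x_N$ and its $(N,\dots,N)$ entry is constant, so $P_Hp=0$. Replacing $v$ by $v-p$, we may take $c=0$. Subtracting a polynomial of degree less than $k$, we may also assume $\|v\|_{W^{k,2}(B_1)}\le C\|V\|_{L^2(B_1)}$.

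\smallskip\noindent\textbf{Tangential derivatives.}
Let $Z=B'_{1/2}\times(-\frac12,\frac12)$, so that $B_{1/2}\subset Z\Subset B_1$. Call a function $h$ \emph{controlled} if
\[
\|\partial^\alpha h\|_{L^2(Z)}\le C_\alpha\|V\|_{L^2(B_1)}\qquad\text{for every multi-index $\alpha$ with }\alpha_N=0.
\]
Difference quotients of $v$ in the directions $e_1,\dots,e_{N-1}$ solve the same equation as $v$. Applying Lemma~\ref{lem:cacc} to them, repeatedly and on shrinking balls, shows that $\nabla^kv$ is controlled. So are $T$ and $V$, because $a_H$ and $R_H$ depend only on $x_N$.

\smallskip\noindent\textbf{The normal derivative.}
We claim that $\partial_NV$ is controlled. For an entry of $V$ other than $g$, the normal derivative is an entry of $\partial_i\nabla^kv$ for some $i<N$, which is controlled. For $g$, equation \eqref{div} gives $\partial_N^kg=\sum_{j<k}\partial_N^jh_j$ with controlled $h_j$. Let $J$ denote integration in $x_N$ from $0$. Then
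\[
q\coloneqq g-\sum_{j<k}J^{k-j}h_j
\]
is controlled, and it is a polynomial of degree less than $k$ in $x_N$. By equivalence of norms on such polynomials, $\partial_Nq$ is controlled. Hence so is $\partial_Ng=\partial_Nq+\sum_{j<k}J^{k-j-1}h_j$.

We have thus bounded $V$ in $W^{1,2}\big((-\frac12,\frac12);W^{N,2}(B'_{1/2})\big)$. This space embeds in $C^{0,1/2}(Z)$, because $W^{N,2}(B'_{1/2})$ embeds in $C^1(\overline{B'_{1/2}})$.
\end{proof}

We also use two standard facts from \cite[Chapter III, Lemma 2.1 and Theorem 1.2]{Gia}.

\smallskip\noindent\emph{Iteration lemma.} Let $a>b>0$. If $\Phi\ge0$ is nondecreasing and $\Phi(\rho)\le C(\rho/r)^a\Phi(r)+Cr^b$ for $0<\rho\le r\le r_0$, then $\Phi(r)\le C'(1+r_0^{-b}\Phi(r_0))\,r^b$ for $r\le r_0$, where $C'=C'(C,a,b)$.

\smallskip\noindent\emph{Campanato's criterion.} Let $G$ be a bounded Lipschitz domain and $0<\gamma<1$. If $h\in L^2(G)$ and $\min_c\int_{G\cap B_r(y)}|h-c|^2\le Cr^{N+2\gamma}$ for all $y\in G$ and $r\le r_0$, then $h\in C^{0,\gamma}(\overline G)$.

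\subsection{Sets of finite perimeter}
All sets in this subsection have locally finite perimeter, and $\mu_E$ is the Gauss--Green measure of $E$. By De Giorgi's theorem, $E$ blows up to a half-space at each point of $\partial^*E$. By Federer's theorem, $E$ has density $0$ or $1$ at $\Hm$-almost every other point; see \cite[Theorems 15.5 and 16.2]{Mag}. Hence
\begin{equation}\label{fed}
\text{every point of $\partial^*E$, and $\Hm$-almost every point of $\R^N$, is a flat point of $E$.}
\end{equation}
Note also that any sequence of half-spaces has a subsequence converging in $L^1(B_1)$ to a half-space.

The deviation of $E$ from minimality in a ball is
\[
\Dev(E;x,r)\coloneqq\sup\Big\{\Per\big(E;\overline{B_r(x)}\big)-\Per\big(F;\overline{B_r(x)}\big):F\Delta E\subset B_r(x)\Big\}.
\]
A set $F$ is a \emph{$\kappa$-minimizer} in $B_1$ if $\Per(F;B_1)\le\Per(G;B_1)+\kappa|F\Delta G|$ whenever $F\Delta G\Subset B_1$. We quote the classical regularity theory for the perimeter in two forms.

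\begin{theorem}[Tamanini \cite{Tam82,Tam84}]\label{thm:tam}
Let $U$ be open and $0<\gamma\le1/2$. Suppose that $\Dev(E;y,r)\le Cr^{N-1+2\gamma}$ for all $y\in U$ and $r\le r_0$. Then $\partial^*E\cap U$ is relatively open in $\partial E$ and is a $C^{1,\gamma}$-hypersurface, and $\Hm((\partial E\setminus\partial^*E)\cap U)=0$.
\end{theorem}

\begin{theorem}[{small excess regularity \cite[Theorems 21.14 and 26.3]{Mag}}]\label{thm:dg}
Let $F_j$ be $\kappa_j$-minimizers in $B_1$, with $\kappa_j\to0$, that converge in $L^1(B_1)$ to a half-space $H$. Let $x_j\in\partial F_j$ and $x_j\to0$. Then there is $s>0$ such that, for large $j$, the set $F_j$ coincides in $B_s(x_j)$ with one side of the graph of a function whose $C^{1,1/3}$ norm is bounded independently of $j$.
\end{theorem}

To be precise, \cite[Theorem 21.14]{Mag} gives $0\in\partial H$ and the weak-$*$ convergence of $\mu_{F_j}$ and $|\mu_{F_j}|$ to $\mu_H$ and $|\mu_H|$. The excess $|\mu_{F_j}|(B_{1/2})-\nu_H\cdot\mu_{F_j}(B_{1/2})$ therefore tends to zero, and \cite[Theorem 26.3]{Mag} applies at $x_j$ at a fixed scale.

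\section{The energy bound: proof of Theorem \ref{thm:energy}}\label{sec:energy}

From now on $(w,A)$ is a fixed solution of \eqref{P}. For $B_r(x)\Subset\Omega$ we set
\[
D(x,r)\coloneqq\frac1{r^{N-1}}\int_{B_r(x)}\big(1+|\nabla^kw|^2\big).
\]

\subsection{Three estimates at one scale}
The minimality of $A$ enters only through the first lemma.

\begin{lemma}[comparison]\label{lem:comp}
There is a constant $c_1$ such that $\Dev(A;x,r)\le c_1r^{N-1}D(x,r)$ whenever $B_r(x)\Subset\Omega$.
\end{lemma}

\begin{proof}
Let $\tau=\sigma_A\A w$, so that $\A^*\tau=f$. For any Borel set $F$, completing the square gives
\[
\int_\Omega f\cdot w_F=\int_\Omega\big(2\tau\cdot\A w_F-\sigma_F\A w_F\cdot\A w_F\big)\le\int_\Omega\sigma_F^{-1}\tau\cdot\tau,
\]
with equality for $F=A$. If $F\Delta A\subset B_r(x)$, the minimality of $A$ yields
\[
\Per\big(A;\overline{B_r(x)}\big)-\Per\big(F;\overline{B_r(x)}\big)\le\int_\Omega(\sigma_F^{-1}-\sigma_A^{-1})\tau\cdot\tau\le M\int_{B_r(x)}|\tau|^2.\qedhere
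\]
\end{proof}

The second lemma uses only the equation $P_Aw=f$.

\begin{lemma}[flatness gives energy decay]\label{lem:decay}
There are $\theta\in(0,1/2)$ and $\e>0$ such that, if $B_r(x)\Subset\Omega$, $r\le\e$ and $\beta_A(x,r)\le\e$, then
\[
D(x,\theta r)\le\theta^{7/8}D(x,r).
\]
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1/2)$ with $(1+c_0)\theta<\theta^{7/8}$. If no $\e$ works, the conclusion fails on a sequence of balls $B_{r_j}(x_j)$ with $r_j\to0$ and $\beta_A(x_j,r_j)\to0$. Define
\[
m_j^2\coloneqq\fint_{B_{r_j}(x_j)}\big(1+|\nabla^kw|^2\big)\ge1,\qquad
E_j\coloneqq\frac{A-x_j}{r_j},\qquad
u_j(y)\coloneqq\frac{w(x_j+r_jy)}{m_jr_j^k}.
\]
Then $\fint_{B_1}|\nabla^ku_j|^2\le1$ and $|P_{E_j}u_j|\le r_j^k\|f\|_\infty\to0$. Subtract from each $u_j$ a polynomial of degree less than $k$ to make the sequence bounded in $W^{k,2}(B_1)$. Along a subsequence, $u_j\to v$ weakly in $W^{k,2}(B_1)$ and strongly in $W^{k-1,2}(B_1)$, and $\sigma_{E_j}\to\sigma_H$ almost everywhere in $B_1$ for some half-space $H$. It follows that $P_Hv=0$ and, by dominated convergence, that
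\[
P_{E_j}(u_j-v)=P_{E_j}u_j+\A^*\big((\sigma_H-\sigma_{E_j})\A v\big)\to0\quad\text{in }W^{-k,2}(B_1).
\]
Lemma~\ref{lem:cacc} now gives $u_j\to v$ strongly in $W^{k,2}(B_{1/2})$. By \eqref{lip},
\[
\theta^{7/8}<\frac{D(x_j,\theta r_j)}{D(x_j,r_j)}=\theta\fint_{B_\theta}\big(m_j^{-2}+|\nabla^ku_j|^2\big)\le(1+c_0)\theta+o(1),
\]
contrary to the choice of $\theta$.
\end{proof}

The third lemma concerns the perimeter alone.

\begin{lemma}[small deviation preserves flatness]\label{lem:flat}
There is $\kappa=\kappa(N)\in(0,1)$ with the following property. If $E$ has locally finite perimeter, $\beta_E(x,r)\le\kappa$, and $\Dev(E;x,r)\le\omega r^{N-1}$ with $\omega\le\kappa^2$, then
\[
\beta_E(x,\rho r)\le\rho^{1/4}+\frac{\omega}{\kappa\rho^N}\qquad\text{for }0<\rho\le\kappa.
\]
\end{lemma}

\begin{proof}
By scaling, let $B_r(x)=B_1$. Let $F$ minimize $\Per(F;\overline{B_1})+\kappa|F\Delta E|$ among sets with $F\Delta E\subset B_1$. It exists by the direct method, since on this class $\Per(\cdot\,;\overline{B_1})$ and $\Per(\cdot\,;B_2)$ differ by a constant. By the triangle inequality, $F$ is a $\kappa$-minimizer in $B_1$. Comparison with $E$ gives $|F\Delta E|\le\omega/\kappa\le\kappa$. Thus
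\[
\beta_F(0,1)\le2\kappa\qquad\text{and}\qquad\beta_E(0,\rho)\le\beta_F(0,\rho)+\frac{\omega}{\kappa\rho^N}.
\]

It remains to show that, for $\kappa$ small, every $\kappa$-minimizer $F$ with $\beta_F(0,1)\le2\kappa$ satisfies $\beta_F(0,\rho)\le\rho^{1/4}$ for $\rho\le\kappa$. Otherwise there are counterexamples $F_j$ with $\rho_j\le\kappa_j\to0$, and a subsequence converges in $L^1(B_1)$ to a half-space. Since $\beta_{F_j}(0,\rho_j)>0$, there is a point $x_j\in\partial F_j\cap B_{\rho_j}$. Apply Theorem~\ref{thm:dg} and compare $F_j$ with its tangent half-space at $x_j$. This gives
\[
\rho_j^{1/4}<\beta_{F_j}(0,\rho_j)\le C\rho_j^{1/3},
\]
which is false for large $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:energy}}\label{sec:ind}
Take $\theta$ and $\e$ from Lemma~\ref{lem:decay}, and decrease $\e$ so that $\e\le\kappa$. Choose an integer $m\ge1$, and then $\delta>0$, such that
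\[
\theta^m\le\kappa,\qquad\theta^{m/4}\le\frac\e2,\qquad c_1\delta\le\frac{\e}{2}\,\kappa\,\theta^{mN}.
\]
In particular $c_1\delta\le\kappa^2$. Write $\beta_j(y)=\beta_A(y,\theta^j)$ and $D_j(y)=D(y,\theta^j)$. Whenever $y\in\Omega$ and $\theta^j<\min\{\e,\dist(y,\partial\Omega)\}$, the three lemmas give
\begin{align}
\beta_j(y)\le\e\quad&\Longrightarrow\quad D_{j+1}(y)\le\theta^{7/8}D_j(y),\label{a}\\
\beta_j(y)\le\e\ \text{ and }\ D_j(y)\le\delta\quad&\Longrightarrow\quad\beta_{j+m}(y)\le\e.\label{b}
\end{align}

At the flat point $x$ we have $\beta_j(x)\to0$, and hence $D_j(x)\to0$ by \eqref{a}. This is why no a priori bound on $D$ is needed. We can therefore fix $n$ so large that $y=x$ satisfies
\[
\theta^n<\min\{\e,\dist(y,\partial\Omega)\},\qquad D_n(y)<\delta,\qquad\beta_n(y),\dots,\beta_{n+m-1}(y)<\e.
\]
These are finitely many strict inequalities between continuous functions of $y$, so they hold on an open neighborhood $U\Subset\Omega$ of $x$. We claim that
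\[
\beta_j(y)\le\e\quad\text{and}\quad D_j(y)\le\delta\,\theta^{7(j-n)/8}\qquad\text{for all }y\in U,\ j\ge n.
\]
This is true for $j=n$. Let $j>n$ and assume it for $n,\dots,j-1$. The bound on $D_j$ follows from \eqref{a} at index $j-1$. The bound on $\beta_j$ holds by the choice of $U$ if $j<n+m$, and by \eqref{b} at index $j-m$ otherwise.

The claim gives \eqref{morrey} for the radii $\theta^j$, $j\ge n$. At the cost of a factor $\theta^{-N}$, it then gives \eqref{morrey} for all $r\le r_0\coloneqq\theta^n$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\noindent\textbf{Regularity of the interface.}
By Theorem~\ref{thm:energy} and Lemma~\ref{lem:comp}, each flat point in $\Omega$ has an open neighborhood on which $\Dev(A;y,r)\le Cr^{N-1+7/8}$ for small $r$. Theorem~\ref{thm:tam} applies there with $\gamma=7/16$. By \eqref{fed}, the union of these neighborhoods contains $\partial^*A\cap\Omega$ and $\Hm$-almost all of $\Omega$, and countably many of them have the same union. Hence $\partial^*A\cap\Omega$ is a $C^{1,7/16}$-hypersurface, relatively open in $\partial A$, and $\Hm(\Sigma)=0$. The exponent will be raised to $1/2$ at the end.

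\medskip\noindent\textbf{The energy between the interface and a tangent plane.}
Let $x\in\partial^*A\cap\Omega$. Choose $r_0\le1$ so small that $A$ is a $C^{1,7/16}$ epigraph in $B_{4r_0}(x)\Subset\Omega$, and \eqref{morrey} holds for centers in this ball and radii at most $r_0$. Fix $y\in B_{r_0}(x)$. Let $z$ be a point of $\partial A$ nearest to $y$, and let $H$ be the tangent half-space to $A$ at $z$. The constants below do not depend on $y$. We claim that
\begin{equation}\label{strip}
\int_{(A\Delta H)\cap B_r(y)}|\nabla^kw|^2\le Cr^{N+1/4}\qquad\text{for }0<r\le r_0.
\end{equation}

If $r\le|y-z|$, the domain of integration is null. Indeed, $B_{|y-z|}(y)$ misses $\partial A$ and is tangent to it at $z$, so it lies either in both $A$ and $H$ or in neither.

If $r>|y-z|$, then $B_r(y)\subset B_{2r}(z)\subset B_{4r_0}(x)$. The domain of integration thus lies within distance $Ch$ of $\partial H$, where $h\coloneqq r^{23/16}\le r$. It is covered by at most $C(r/h)^{N-1}$ balls of radius $h$ centered in $B_r(y)$. By \eqref{morrey}, the integral is at most
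\[
C(r/h)^{N-1}h^{N-1/8}=Cr^{N-1}h^{7/8}\le Cr^{N+1/4},
\]
because $\frac{23}{16}\cdot\frac78=\frac{161}{128}>\frac54$. This proves \eqref{strip}.

\medskip\noindent\textbf{Regularity of $\nabla^kw$.}
For $r\le r_0$, let $v\in w+W^{k,2}_0(B_r(y);\R^d)$ solve $P_Hv=0$. Then
\[
P_H(w-v)=f+\A^*\big((\sigma_H-\sigma_A)\A w\big).
\]
Testing with $w-v$, and using \eqref{korn}, Poincar\'e's inequality and \eqref{strip}, we find
\[
\int_{B_r(y)}|\nabla^k(w-v)|^2\le Cr^{N+2k}\|f\|_\infty^2+C\int_{(A\Delta H)\cap B_r(y)}|\nabla^kw|^2\le Cr^{N+1/4}.
\]
Define $R_1,R_2$ by \eqref{R} using the normal of $H$, and put $W=R_A\nabla^kw$ and $V=R_H\nabla^kv$. Note that $W$ does not depend on $r$. Since $W-V=R_H\nabla^k(w-v)+(R_A-R_H)\nabla^kw$, the last estimate and \eqref{strip} give
\[
\int_{B_r(y)}|W-V|^2\le Cr^{N+1/4}.
\]
On the other hand, rescaling \eqref{holder} gives
\[
\int_{B_\rho(y)}|V-V(y)|^2\le C\Big(\frac\rho r\Big)^{N+1}\min_{c\in X}\int_{B_r(y)}|V-c|^2\qquad\text{for }\rho\le r/2.
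\]
Consequently the nondecreasing function $\Phi(r)\coloneqq\min_{c\in X}\int_{B_r(y)}|W-c|^2$ satisfies
\[
\Phi(\rho)\le C\Big(\frac\rho r\Big)^{N+1}\Phi(r)+Cr^{N+1/4}\qquad\text{for }0<\rho\le r\le r_0,
\]
the case $\rho>r/2$ being trivial. Since $\Phi(r_0)\le C\|\nabla^kw\|^2_{L^2(\Omega)}$, the iteration lemma yields $\Phi(r)\le Cr^{N+1/4}$. Now $\nabla^kw$ equals $R_1^{-1}W$ on $A$ and $R_2^{-1}W$ off $A$. Hence
\[
\min_{c\in X}\int_{B_r(y)\cap A}|\nabla^kw-c|^2+\min_{c\in X}\int_{B_r(y)\setminus A}|\nabla^kw-c|^2\le Cr^{N+1/4}
\]
for all $y\in B_{r_0}(x)$ and $r\le r_0$. The interface divides a small cylinder about $x$ into two Lipschitz domains. By Campanato's criterion, $\nabla^kw$ extends from each of them to a $C^{0,1/8}$ function on its closure. This also gives the two traces.

If $x\in\Omega\setminus\partial A$, take a small ball about $x$ that misses $\partial A$, and a half-space $H$ that agrees with $A$ in this ball. Then \eqref{strip} is trivial, and the same argument shows that $\nabla^kw$ is $C^{0,1/8}$ near $x$.

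\medskip\noindent\textbf{The exponent $1/2$.}
We now know that $\nabla^kw$ is bounded near each point of $\partial^*A\cap\Omega$. There Lemma~\ref{lem:comp} gives $\Dev(A;y,r)\le Cr^N$, and Theorem~\ref{thm:tam} applies with $\gamma=1/2$.\qed

\begin{remark}[other functionals]
The proof uses only the equation $P_Aw=f$ and the inequality of Lemma~\ref{lem:comp}. It therefore also applies to joint local minimizers $(w,A)$ of
\[
(u,E)\mapsto\int_\Omega(\sigma_E\A u\cdot\A u-2f\cdot u)+\Per(E;\Omega),
\]
the type of problem studied in \cite{AB,Lin,FJ}. For these, the inequality follows by comparing $(w,A)$ with $(w,F)$.
\end{remark}

\section{Glossary of constants}

The constants of Section~\ref{sec:energy} are fixed in the following order.

\begin{center}
\begin{tabular}{|c|l|l|}\hline
Constant & Fixed in & Role\\ \hline
$c_0$ & Lemma~\ref{lem:half} & $L^\infty$ bound for the half-space problem\\
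$c_1$ & Lemma~\ref{lem:comp} & bounds the deviation by the energy\\
$\kappa$ & Lemma~\ref{lem:flat} & dimensional flatness threshold\\
$\theta,\ \e$ & Lemma~\ref{lem:decay} & ratio of scales, and flatness needed for decay ($\e\le\kappa$)\\
$m,\ \delta$ & Section~\ref{sec:ind} & delay and energy threshold in \eqref{b}\\ \hline
\end{tabular}
\end{center}

\end{document}
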